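# How Many Candidates Does Block Multipath Matching Pursuit Keep?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block multipath matching pursuit (BMMP) follows $L^K$ paths, but it merges paths that select the same blocks. We ask how many distinct candidates are left. Fix the block length $d$ and the number of branches $L$, let the number of blocks be polynomial in $K$, and take noiseless measurements of a signal with $K$ independent standard Gaussian blocks. For every matrix satisfying the reconstruction condition $\delta_{K+L}<\sqrt{L/(K+L)}$, we prove that with high probability the number of candidates is at most $\exp((\log K)^{O(1)})$ when $d\ge2$. For $d=1$ it is at most $\exp(K^{1/3+o(1)})$, and some matrices attain this exponent when $L\ge3$. Finally, the quasi-polynomial bound can fail for worst-case signals, and for matrices with isometry constant $K^{-1/2+\varepsilon}$.

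**Keywords.** Multipath matching pursuit (MMP), Block sparsity, Restricted isometry property (RIP), Average-case complexity

## 1. Introduction

In block compressed sensing, a signal $\mathbf x\in\mathbb R^N$ consists of $D=N/d$ blocks of length $d$, of which only $K$ are nonzero. It is observed through

$$\mathbf y=\Phi\mathbf x,\qquad \Phi\in\mathbb R^{M\times N}.\tag{1}$$

Multipath matching pursuit (MMP) [1] treats the case $d=1$ by extending each candidate support in the $L$ most promising ways. Zhou and Zhang [2] introduced its block version, BMMP. They gave the reconstruction condition

$$\delta_{K+L}<\sqrt{\frac{L}{K+L}},\tag{2}$$

which for $d=1$ is due to Li, Wang and Yuan [3].

These guarantees concern the complete search, whose cost is governed by the number of distinct candidates. It is remarked in [1] that many paths overlap, and [2] asserts a running-time advantage of BMMP over MMP. To our knowledge, however, the only upper bound available for level $k$ of the search is the obvious $L^k$. The cost of the related algorithm in [4] is likewise estimated by multiplying branch numbers. Other work lowers the cost by pruning a different search tree [5], and [6] points out that the MMP guarantees ignore the pruning used in practice.

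In this paper, we ask how much merging alone achieves. Let $\mathcal N$ be the total number of candidates, and let the nonzero entries of $\mathbf x$ be independent standard Gaussians, as in the experiments of [2]. For fixed $d,L$, for $D\le K^{O(1)}$ and for any matrix satisfying Eq.(2), we show that with high probability

$$\log\mathcal N\le\begin{cases}(\log K)^{O(1)},& d\ge2,\\ K^{1/3}(\log K)^{O(1)},& d=1.\end{cases}$$

For $L\ge3$, the exponent $1/3$ is optimal over such matrices. In this model the unmodified BMMP algorithm therefore runs in quasi-polynomial time for $d\ge2$, while scalar MMP need not.

Using bounded densities to limit the size of an enumeration is an idea from average-case analysis [7]. Our proof also uses the relation between $\ell_0$-penalized least squares and thresholding [8], a sum over possible fixed points in the spirit of [9], the linear threshold process [10], decoupling [11], and the dyadic argument of Rademacher and Menshov.

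Section 2 fixes notation and Section 3 recalls the algorithm. Section 4 proves the upper bounds, Section 5 gives examples with many candidates, and Section 6 concludes.

## 2. Notations

Let $T$ be the block support of $\mathbf x$, with $|T|=K$. We assume $L\ge2$ and $D\ge K+L$. A prime denotes transposition. We write $\Phi[s]$ and $\mathbf x[s]$ for restrictions to the blocks in $s$, and $\mathbf P^\perp[s]$ for the projection onto the orthogonal complement of $\operatorname{span}\Phi[s]$. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, $\|\mathbf x\|_{2,\infty}=\max_i\|\mathbf x[i]\|$, and $\triangle$ is symmetric difference.

A *Gaussian signal* on $T$ has independent $N(0,I_d)$ blocks on $T$, with $\Phi$ and $T$ fixed in advance. The letters $c,C$ denote positive absolute constants that may change from line to line. We use the Chernoff bound in the following form: a sum of independent variables in $[0,m]$, with total mean at most $t/6$, reaches $t$ with probability at most $2^{-t/m}$.

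## 3. The algorithm and its candidates

For a set $s$ of blocks, let $\mathbf r_s=\mathbf P^\perp[s]\mathbf y$. The *score* of $j\notin s$ at $s$ is $\|\Phi'[j]\mathbf r_s\|$.

**Algorithm 1 (BMMP [2]).** Start with $S^0=\{\emptyset\}$. For $k<K$ and each $s\in S^k$, rank the blocks outside $s$ by score, breaking ties by any rule. For each of the first $L$ blocks $j$, put $s\cup\{j\}$ into $S^{k+1}$ unless it is already there. Return the least-squares fit on the member of $S^K$ with the smallest residual.

Let $\mathcal N=\sum_{k=0}^K|S^k|\le2L^K$. With sorted storage, the algorithm takes $\mathcal N\cdot\mathrm{poly}(M,N)$ operations. A *path* is a sequence $\emptyset=s_0\subset\dots\subset s_k$ of successive extensions. We write $\beta_t$ for the score of the block added to $s_t$. At most $L-1$ blocks have score greater than $\beta_t$ at $s_t$.

**Remark 1** *For every input, $|S^k|\ge\binom{k+L-1}{k}$.* Indeed, take a child $\{j\}$ of the root. Its descendants all contain $j$, while forbidding $j$ leaves at least $L-1$ choices at every step. Induction on $k+L$, over all rules for choosing children, gives $\binom{k+L-2}{k-1}+\binom{k+L-2}{k}$ distinct sets.

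## 4. Upper bounds on the number of candidates

The block restricted isometry constant $\delta_k$ is the least number such that $\|\Phi'[s]\Phi[s]-I\|\le\delta_k$ whenever $|s|\le k$. Throughout this section, $\delta_{K+1}<1$ and $\mathbf x$ is a Gaussian signal, identified with $\mathbf x[T]$. Put

$$\Lambda=d+L+K\delta_{K+1}^2+\log D,\qquad \lambda=\lceil C_0\Lambda\rceil,\qquad \mu=\lambda^7,\qquad \delta=\sqrt{\lambda/K},$$

where $C_0$ is a large absolute constant chosen last. Then $\delta_{K+1}\le\delta$. In the lemmas we assume $K\ge\mu^{500}$, since the remaining case of Theorem 1 is trivial.

The plan is to attach one reference set to each score threshold, and to show that every path descending to that threshold ends near this set.

Let $H=(\Phi'[T]\Phi[T])^{-1}$, let $B$ be its block diagonal part, and let $F=I-B^{-1}H$. Then

$$\|H-I\|\le2\delta,\qquad\|B-I\|\le2\delta,\qquad\|F\|\le3\delta,\qquad F_{ii}=0.$$

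For $s\subset T$, let $\Pi_s$ set the blocks in $s$ to zero, and define $u_s$ by

$$\mathbf x=B(I-F\Pi_s)u_s.\tag{3}$$

**Lemma 1** *For $s\subset T$ we have $\mathbf r_s=\Phi[T]H\Pi_su_s$, so $i\in T\setminus s$ has score $\|u_s[i]\|$. If $s^*\subset T$ and $w=(\Pi_{s^*}-\Pi_s)u_s$, then*

$$\|u_{s^*}-u_s\|\le6\delta\|w\|,\qquad\|u_{s^*}-u_s-Fw\|\le18\delta^2\|w\|.\tag{4}$$

*Proof:* By Eq.(3), $\mathbf x-H\Pi_su_s=B(I-\Pi_s)u_s$ is supported on $s$. Thus $\Phi[T]H\Pi_su_s$ differs from $\mathbf y$ by an element of $\operatorname{span}\Phi[s]$. Its correlations with $\Phi[T]$ are $\Pi_su_s$, which vanish on $s$, so it equals $\mathbf r_s$. Eq.(4) follows from $(I-F\Pi_{s^*})(u_{s^*}-u_s)=Fw$. □

Now fix a threshold $\theta\in(0,\lambda]$. For $u\in\mathbb R^{dK}$, define

$$\Delta_i=\big|\|u[i]\|-\theta\big|,\qquad W(\eta)=\{i:\Delta_i\le\eta\},\qquad\sigma(u)=\{i:\|u[i]\|\ge\theta\},$$

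$$\psi(u)=\Pi_{\sigma(u)}u,\qquad\xi(u)=\sup_{\eta\ge0}\big(|W(\eta)|-\lambda K\eta\big),\qquad\tau(u)=\|F\psi(u)\|_{2,\infty}/\delta.$$

Let $Q$ be the law of $B^{-1}\mathbf x$, under which the blocks are independent. Conditionally on the direction of $\mathbf x[i]$, the norm $\|H_{ii}^{-1}\mathbf x[i]\|$ is a $\chi_d$ variable times a factor in $[1/2,2]$. Hence each $\Delta_i$ has density at most $C$ under $Q$.

If $\xi>m\ge0$, then $|W(n/(\lambda K))|\ge n$ for some integer $n>m$. Therefore

$$Q(\xi>m)\le\sum_{n>m}\binom Kn\Big(\frac{Cn}{\lambda K}\Big)^n\le e^{-25m}.\tag{5}$$

The blocks of $\psi(u)$ are independent and symmetric, and each equals $0$ or $u[i]$. Consequently, for every vector $v$,

$$\mathbb E_Q\,e^{\langle v,\psi(u)\rangle}\le\prod_i\mathbb E_Q\cosh\langle v[i],u[i]\rangle\le e^{\|v\|^2}.\tag{6}$$

The next lemma constructs the reference set and lets us treat its scores as independent.

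**Lemma 2** *Let $a(u)=\xi(u)+C_1(\lambda^6+\lambda^2\tau(u))$ for a suitable absolute constant $C_1$. There is a set $\bar s=\bar s(\mathbf x)\subset T$ such that $\bar u=u_{\bar s}$ almost surely satisfies*

$$\bar s\,\triangle\,\sigma(\bar u)\subset W\big(a(\bar u)/(\lambda K)\big).\tag{7}$$

*Moreover, $\mathbb P(\bar u\in\mathcal B)\le e^{C\lambda^6}Q(\mathcal B)^{1/2}$ for every Borel set $\mathcal B$.*

*Proof:* Let $\kappa_i=\mathbf x[i]'H_{ii}\mathbf x[i]/\|\mathbf x[i]\|^2$, and let $\bar s$ minimize

$$\|\mathbf r_s\|^2+\theta^2\sum_{i\in s}\kappa_i$$

over $s\subset T$. Write $u=\bar u$, and apply Lemma 1 with $s^*=\bar s\triangle\{i\}$. The absolute change in squared residual is

$$\epsilon_i=\|\mathbf r_{s^*}-\mathbf r_{\bar s}\|^2=(w+p)'H(w+p),\qquad p=\Pi_{s^*}(u_{s^*}-u).$$

Here $w$ has the single nonzero block $\pm u[i]$. By Eq.(4) and $F_{ii}=0$, we have $\|p\|\le6\delta\|w\|$ and $\|p[i]\|\le18\delta^2\|w\|$. So $\epsilon_i$ is within $C\delta^2\|u[i]\|^2$ of $u[i]'H_{ii}u[i]$. The directions of $u[i]$ and $\mathbf x[i]$ differ by at most $2\|u[i]-\mathbf x[i]\|/\|u[i]\|$, which gives

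$$\big|\epsilon_i/\kappa_i-\|u[i]\|^2\big|\le C\|u[i]\|\big(\delta^2\|u[i]\|+\delta\|u[i]-\mathbf x[i]\|\big).\tag{8}$$

Let $A_0=\bar s\triangle\sigma(u)$. For $i\in A_0$, minimality places $\theta^2$ between $\|u[i]\|^2$ and $\epsilon_i/\kappa_i$. As $\epsilon_i/\kappa_i\ge\|u[i]\|^2/4$, this implies $\|u[i]\|\le2\lambda$. Thus $\Pi_{\bar s}u=\psi(u)+w_0$ with $\|w_0\|\le2\lambda\sqrt{|A_0|}$.

Substituting $u-\mathbf x=(I-B)u+BF\Pi_{\bar s}u$ in Eq.(8), we obtain

$$A_0\subset W(\eta_*),\qquad\eta_*=C\delta^2\big(\lambda+\lambda\sqrt{|A_0|}+\tau\big).$$

Therefore $\lambda K\eta_*\le|A_0|/2+C(\lambda^6+\lambda^2\tau)$, while $|A_0|\le\xi+\lambda K\eta_*$. These inequalities give $\lambda K\eta_*\le a$, which is Eq.(7). The set on the right of Eq.(7) has at most $2a$ elements.

For the second assertion, fix $s$. By Eq.(3), the density of $u_s$ relative to $Q$ is at most

$$|\det(I-F\Pi_s)|\exp\langle Bu,BF\Pi_su\rangle.$$

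Since $\operatorname{tr}(F\Pi_s)=0$, the determinant is at most $\exp(\|F\Pi_s\|_{\rm Fro}^2/2)\le e^{C\lambda^2}$.

Given $u$, at most $2^{2a}$ sets $s$ satisfy Eq.(7) and have $\|u[i]\|\le2\lambda$ on $s\triangle\sigma(u)$. For each of them, $w_0=\Pi_su-\psi(u)$ satisfies

$$\langle Bu,BFw_0\rangle\le C\delta\lambda\|u\|\sqrt a\le a+C\delta^2\lambda^2\|u\|^2.$$

Summing over $s$ gives $\mathbb P(\bar u\in\mathcal B)\le\mathbb E_Q[1_{\mathcal B}Y]$, where

$$Y=\exp\big(C\lambda^2+3a+C\delta^2\lambda^2\|u\|^2+R\big),\qquad R=\langle Bu,BF\psi(u)\rangle.$$

By Eq.(5), Eq.(6) and the Gaussian integral, respectively,

$$\mathbb E_Qe^{24\xi}\le C,\qquad\mathbb E_Qe^{t\tau}\le2dKe^{Cdt^2},\qquad\mathbb E_Qe^{C\delta^2\lambda^2\|u\|^2}\le e^{C\lambda^4}.$$

To handle $R$, note that $z=Bu$ is standard Gaussian under $Q$ and that $BF$ has zero diagonal blocks. Hence $R$ is the average, over all $J\subset T$, of

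$$4\sum_{i\in J,\,j\notin J}z[i]'(BF)_{ij}\psi(u)[j].$$

Jensen's inequality and integration over $z[J]$ give $\mathbb E_Qe^{8R}\le\mathbb E_Qe^{C\delta^2\|u\|^2}\le e^{C\lambda^2}$. Hölder's inequality with four factors now gives $\mathbb E_QY^2\le e^{C\lambda^6}$, and Cauchy–Schwarz finishes the proof. □

Next we list the properties of $\bar u$ that will be used. Let $\eta_1=\mu^{32}/K$. The *scales* are $\eta_1,2\eta_1,4\eta_1,\dots$, up to the first one that is at least $2\mu$. There are at most $\mu$ scales.

Put $f_{ij}=\|F_{ij}\|$. Each row and column of $(f_{ij})$ has sum of squares at most $9d\delta^2\le\mu/K$. Let $F^\eta$ be $F$ with all blocks of norm greater than $\eta/\mu^{15}$ set to zero. Let

$$g_{ij}=\mu^4f_{ij}\,1\{f_{ij}\ge\mu^6/K\}.$$

Each row and column of $(g_{ij})$ sums to at most $1/\mu$. The *closure* of $Z\subset T$ is the smallest $Z^*\supset Z$ that contains every $i$ with $\Delta_i\le\sum_{j\in Z^*}g_{ij}$.

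**Lemma 3** *With probability at least $1-e^{-\mu}$, the vector $u=\bar u$ has the following properties.*

*(a) The numbers $\|u\|_{2,\infty}$, $\xi$ and $\tau$ are at most $\mu$, and $\|\Phi'[j]\Phi[T]H\psi(u)\|\le\mu\delta$ for all $j\notin T$.*

*(b) For each scale $\eta$ and each $i$, at most $\mu^2$ indices $j\in W(4\eta)$ have $f_{ij}>\eta/\mu^{15}$.*

*(c) Some set $V$ of at most $2\mu^{10}$ indices meets every pair $(i,j)$, $i\ne j$, with $\max(\Delta_i,\Delta_j)\le\mu^4f_{ij}$.*

*(d) Let $b=\mu^{10}$. For each scale $\eta$, all distinct $i_1,\dots,i_b$ and all signed coordinate vectors $e_1,\dots,e_b\in\mathbb R^d$,*

$$\sum_{j\in W(4\eta)}c_j\le\frac{b\eta}{\mu^3},\qquad\text{where }c_j=\max_{1\le p\le q\le b}\Big\|\sum_{l=p}^qe_l'F^\eta_{i_lj}\Big\|.$$

*(e) Every set of at most $\mu^{12}$ indices has closure of size at most $\mu^{14}$.*

*Proof:* By Lemma 2, it suffices to bound the failure probability under $Q$ by $e^{-4\mu}$.

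(a) Gaussian tails and Eqs.(5) and (6) give failure probability at most $e^{-25\mu}+CdDe^{-c\mu^2/d}$.

(b) A row has at most $\mu^{31}/(K\eta^2)$ such entries, so the count has mean at most $C\mu^{31}/(K\eta)\le1$. The Chernoff bound gives total failure probability at most $\mu K2^{-\mu^2}$.

(c) The expected number of such pairs is at most $C\mu^8\sum f_{ij}^2\le C\mu^9$. By independence, $\mu^{10}$ disjoint ones exist with probability at most $(C\mu^9)^{\mu^{10}}/(\mu^{10})!\le e^{-\mu^{10}}$. Otherwise, let $V$ be the union of a maximal disjoint family.

(d) Fix the data, and define $c_j^*$ like $c_j$ but with $F$ in place of $F^\eta$. For every interval $I$,

$$\sum_j\Big\|\sum_{l\in I}e_l'F_{i_lj}\Big\|^2\le9\delta^2|I|.$$

Each interval is a disjoint union of $O(\log b)$ dyadic intervals, and there are $O(\log b)$ dyadic lengths. Hence $\sum_j(c_j^*)^2\le C\delta^2b\log^2b$. Accounting for the deleted blocks gives

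$$\sum_jc_j\le C\sqrt{\lambda b}\,\log b+\frac{b\mu^{16}}{K\eta}\le\frac{2b}{\mu^4}.$$

The sum in (d) therefore has mean at most $Cb\eta/\mu^4$, and its independent terms are at most $b\eta/\mu^{15}$. The inequality fails with probability at most $2^{-\mu^{12}}$. There are at most $\mu(2dK)^b\le e^{\mu^{11}}$ choices of the data.

(e) Fix $Z$, call its members active, and process active indices one at a time. Processing $j$ adds $g_{ij}$ to the load of each inactive $i$, which becomes active when its load reaches $\Delta_i$.

Given the past, the inactive $\Delta_i$ are independent and are conditioned only to exceed loads of at most $1/\mu$. Thus processing $j$ activates $i$ with probability at most $Cg_{ij}$. The number $X$ of new activations satisfies $\mathbb E[e^X\mid\text{past}]\le e^{C/\mu}\le2$.

A closure larger than $n=\mu^{14}$ requires at least $n-\mu^{12}$ activations in $n$ steps. This has probability at most $2^ne^{\mu^{12}-n}$. There are at most $e^{\mu^{13}}$ sets $Z$, so a union bound completes the proof. □

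By (a) and Eq.(7), the set $\bar s\triangle\sigma(\bar u)$ lies in $W(\eta_1)$ and has at most $\mu^2$ elements. The following lemma is deterministic, so it applies to all paths at once.

**Lemma 4** *Suppose $\bar u$ satisfies (a)–(e). Let $s_0\subset\dots\subset s_k\subset T$ be a path with $k\ge1$, $\beta_0\le\lambda$ and $\theta\le\min_{t<k}\beta_t\le\theta+1/K$. Then $|s_k\triangle\bar s|\le\mu^{34}$.*

*Proof:* For each scale $\eta$, let $t(\eta)$ be the first time with $\beta_t\le\theta+\eta$. At each time $t$ we mark blocks, each block at most once, by the following two rules in order.

1. For each scale with $t(\eta)=t$, in decreasing order, mark all $i\in\bar s\setminus s_t$ with $\Delta_i>2\eta$. Assign them the scale $\eta$.
2. If the block $i$ added to $s_t$ lies outside $\bar s$ and has $\Delta_i>2\eta_1$, mark it. Assign it the scale $\eta=\max(\tilde\eta/2,\eta_1)$, where $\tilde\eta$ is the smallest scale with $t(\tilde\eta)\le t$.

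The largest scale is treated at time $0$ and marks nothing. Once rule 1 has been applied at scale $\eta$, every unmarked member of $s_t\triangle\bar s$ lies in $W(2\eta)$, then and at all later times. Since $|W(2\eta_1)|\le\mu^{33}$, it suffices to show that at most $\mu^{14}$ blocks are marked.

Suppose otherwise, and consider the first $\mu^{14}+1$ marked blocks. Let $i$ be one of them, with time $t$ and scale $\eta$, and let $Z$ be the set marked before it. By the preceding observation,

$$A:=s_t\triangle\bar s\subset W(4\eta)\cup Z,\qquad|A|\le\mu^2K\eta.$$

Call $i$ *exempt* if it is marked by rule 1 and its score exceeds $\beta_t$. There are at most $L\mu$ exempt blocks. For every other $i$, we claim that

$$\|u_{s_t}[i]-\bar u[i]\|\ge m/2,\qquad m=\max(\eta,\Delta_i).\tag{9}$$

Under rule 1, $\|\bar u[i]\|=\theta+\Delta_i$ with $\Delta_i>2\eta$, while the score is at most $\theta+\eta$. Under rule 2, $\|\bar u[i]\|=\theta-\Delta_i$ and the score is $\beta_t\ge\theta$. In that case either $\beta_t>\theta+\eta$, or $\eta=\eta_1<\Delta_i$. This proves Eq.(9).

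Let $w=(\Pi_{s_t}-\Pi_{\bar s})\bar u$, so that $\|w\|\le\mu^2\sqrt{K\eta}$. By Eq.(4), the vector in Eq.(9) differs from $\sum_{j\in A}F_{ij}w[j]$ by at most $\mu^3\sqrt{K\eta}/K\le\eta/10$. The terms with $j\notin W(4\eta)$ and $f_{ij}<\mu^6/K$ contribute at most $\mu^{21}/K\le\eta/10$. Hence one of the following three groups of terms has a sum of norm at least $m/10$. We assign $i$ the corresponding type.

*Type I: $j\in W(4\eta)$ and $f_{ij}\le\eta/\mu^{15}$.* Suppose $b$ blocks $i_1,\dots,i_b$ of this type share the scale $\eta$, and list them chronologically. For each $i_l$, choose a signed coordinate vector $e_l$ whose inner product with its sum is at least $\eta/(10\sqrt d)$.

Because the sets $s_t$ increase, the indices $l$ for which a fixed $j$ belongs to $A$ form an interval. On that interval, $w[j]=\pm\bar u[j]$ has a fixed sign. Summing over $l$ and applying (d) gives

$$\frac{b\eta}{10\sqrt d}\le\mu\sum_{j\in W(4\eta)}c_j\le\frac{b\eta}{\mu^2},$$

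which is false. So at most $\mu b$ blocks have type I.

*Type II: $j\in W(4\eta)$ and $f_{ij}>\eta/\mu^{15}$.* By (b), some such $j$ has $f_{ij}\ge m/(10\mu^3)$. Then $g_{ij}=\mu^4f_{ij}\ge\max(\Delta_i,\Delta_j)$. By (c), $V$ contains $i$ or $j$. In either case $i$ is in the closure of $V$.

*Type III: $j\notin W(4\eta)$ and $f_{ij}\ge\mu^6/K$.* These indices lie in $Z$, and $\mu^4\ge10\mu$. So $\Delta_i\le\sum_{j\in Z}g_{ij}$.

The set $V$, the exempt blocks and the blocks of type I together contain at most $\mu^{12}$ indices. By induction along the marking order, their closure contains all $\mu^{14}+1$ marked blocks. This contradicts (e). □

We can now prove the main result.

**Theorem 1** *Let $\Phi$ be any matrix with $\delta_{K+1}<1$, let $\mathbf x$ be a Gaussian signal on any support of size $K$, and let $\mathbf y=\Phi\mathbf x$. Put $\Lambda=d+L+K\delta_{K+1}^2+\log D$. For an absolute constant $C$, with probability at least $1-e^{-\Lambda}$,*

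$$\log\mathcal N\le\Lambda^C\quad(d\ge2),\qquad\log\mathcal N\le\Lambda^CK^{1/3}\quad(d=1).\tag{10}$$

*Proof:* If $K<\mu^{500}$, use $\mathcal N\le2L^K$. Otherwise put $\gamma=K^{-2/3}$. By Lemma 3, Gaussian tails and the Chernoff bound, the following statements hold together with probability at least $1-e^{-\lambda}$.

- Properties (a)–(e) hold for each threshold $\theta\in\{1/K,2/K,\dots,\lambda\}$.
- All block norms of $\mathbf x$ and all scores at $\emptyset$ are at most $\lambda$. The scores at $\emptyset$ of blocks outside $T$ are at most $\lambda\delta$.
- If $d\ge2$, at most $\mu^{43}$ blocks $i\in T$ have $\|\mathbf x[i]\|\le\mu^{21}/\sqrt K$. This uses $\mathbb P(\|\mathbf x[i]\|\le t)\le t^2$.
- If $d=1$, each interval of length $\ell\ge\gamma$ contains at most $CK\ell$ of the numbers $|x_i|$, $i\in T$.

Let $\theta_*=\mu^{20}/\sqrt K$. Call a candidate *early* if it ends a path all of whose steps have score greater than $\theta_*$. We first show by induction that such paths stay in $T$.

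The first step lies in $T$ because $\lambda\delta\le\theta_*$. Suppose such a path has reached a nonempty $s\subset T$. Round its least step score down to a threshold $\theta$. Lemma 4 gives $|s\triangle\bar s|\le\mu^{34}$. Together with Eq.(4) and $|\bar s\triangle\sigma(\bar u)|\le\mu^2$, this yields

$$\|\Pi_su_s-\psi(\bar u)\|\le3\mu^{18}.$$

For $j\notin T$ we have $\|\Phi'[j]\Phi[T]H\|\le2\delta$. By Lemma 1 and (a), the score of $j$ at $s$ is at most $\mu\delta+6\mu^{18}\delta\le\theta_*$. This completes the induction. By Lemma 4, the number of early candidates is at most

$$1+\lambda K(K+1)^{\mu^{34}}\le e^{\mu^{35}}.\tag{11}$$

Every other candidate is reached from an early candidate $s$ by a continuation whose first step has score at most $\theta_*$. Fix such an $s$. Write $U=T\setminus s=U_0\cup U_1$, where $U_0$ consists of the at most $L-1$ blocks with score greater than $\theta_*$.

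Eq.(3) gives $\mathbf x[U]=H_{UU}u_s[U]$, so $\|\mathbf x[U]-u_s[U]\|\le2\delta\|u_s[U]\|$. Hence

$$\|u_s[U]\|\le\sqrt K\theta_*+\|\mathbf x[U_0]\|+2\delta\|u_s[U]\|.$$

It follows that $\|u_s[U]\|\le2\mu^{20}$, and therefore

$$\|\mathbf x[i]\|\le\theta_*+4\delta\mu^{20}\le\mu^{21}/\sqrt K\qquad(i\in U_1).\tag{12}$$

*The case $d\ge2$.* By Eq.(12), only $|U|\le\mu^{43}+L$ iterations remain. So $s$ has at most $2L^{|U|}\le e^{\mu^{44}}$ descendants. With Eq.(11), this proves the first bound.

*The case $d=1$.* Now Eq.(12) gives $|U_1|\le\mu^{22}\sqrt K$ and $\|\mathbf x[U_1]\|\le\mu^{32}K^{-1/4}$. In particular, $|U|\le K/2$ and $\|\mathbf x[U]\|\le\mu$. Put $E=\Phi'\Phi-I$ and

$$J=\{j:\ |E_{ji}|>\gamma/\lambda^2\text{ for some }i\in U_0\}.$$

Any $K$ entries of a column of $E$ have sum of squares at most $\delta^2$. Hence $|J|\le L\delta^2\lambda^4/\gamma^2\le\lambda^6K^{1/3}$.

Let $s^*\supset s$ be a candidate, and let $v$ be $\mathbf x$ with its entries on $s^*$ set to zero. For a column $\phi_j$ with $j\notin s^*$,

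$$\phi_j'\mathbf r_{s^*}=x_j+(Ev)_j-\phi_j'\Phi[s^*](\Phi'[s^*]\Phi[s^*])^{-1}\Phi'[s^*]\Phi v.$$

Splitting $s^*$ into two halves and applying the RIP gives $\|\Phi'[s^*]\Phi v\|\le2\delta\mu$. So the last term has absolute value at most $4\delta^2\mu$. The contribution of $U_1$ to $(Ev)_j$ is at most $\mu^{33}K^{-3/4}$. These two bounds sum to at most $\gamma$. For $j\notin J$, the contribution of $U_0$ is also at most $\gamma$. Thus

$$\big|\,|\phi_j'\mathbf r_{s^*}|-|x_j|\,\big|\le2\gamma\qquad(j\notin s^*\cup J).\tag{13}$$

Consider a continuation from $s$ to $s^*$ whose least step score $\beta$ satisfies $2\gamma<\beta\le\theta_*$. By Eq.(13), every added index outside $J$ lies in $T$ and has $|x_j|\ge\beta-2\gamma$. At the step of score $\beta$, all but $L-1$ of the indices outside $J$ with $|x_j|>\beta+2\gamma$ have already been selected. So $s^*$ is determined by three pieces of data:

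- the integer $n=\lfloor\beta/\gamma\rfloor\le K$;
- its intersection with $J\cup\{j\in T:(n-2)\gamma\le|x_j|\le(n+3)\gamma\}$;
- a list of at most $L-1$ omitted indices of $T$.

There are at most $e^{\mu K^{1/3}}$ such sets.

Every remaining continuation takes a step of score at most $2\gamma$, either from $s$ or from one of these sets. At that point, Eq.(13) shows that at most $L+|J|+CK^{1/3}\le\mu K^{1/3}$ indices of $T$ are unselected. At most that many iterations remain, producing at most $2L^{\mu K^{1/3}}$ descendants. Combining these counts with Eq.(11) proves the second bound. □

**Remark 2** *Under Eq.(2) we have $K\delta_{K+1}^2<L$. For fixed $d,L$ and $D\le K^{O(1)}$, this gives $\Lambda=O(\log K)$ and the bounds stated in Section 1.*

## 5. Examples with many candidates

The first example shows that the difference between $d=1$ and $d\ge2$ is real. A scalar Gaussian signal has many tiny entries. A path that postpones one large entry can spend their iterations on wrong columns.

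**Theorem 2** *Let $d=1$, fix $L\ge3$, and let $\frac12K^{-1/2}\le\delta\le\frac12$. For large $K$, there are a support $T$ and a matrix with $D\le K^2$ unit columns and $\delta_{K+L}\le\delta$ such that a Gaussian signal on $T$ gives*

$$\mathcal N\ge2^{\lfloor(K\delta)^{2/3}/6\rfloor}$$

*with probability tending to one as $K\to\infty$.*

*Proof:* Put $m=\lfloor(K\delta)^{2/3}/6\rfloor$ and $\gamma=\delta/(2\sqrt{2m})$, so that $K\gamma/4\ge m$. Choose $\gamma=\gamma_1>\dots>\gamma_m\ge(1-K^{-3})\gamma$.

A *group* consists of unit vectors $h,a_1^\pm,\dots,a_m^\pm$ with

$$\langle h,a_p^\pm\rangle=\gamma_p,\qquad\langle a_p^+,a_p^-\rangle=\delta/2,$$

and all other inner products zero. We call $h$ its center. Its Gram matrix is within $\gamma\sqrt{2m}+\delta/2=\delta$ of the identity, so such vectors exist. Let $\Phi$ consist of $K$ mutually orthogonal groups, and let $T$ be the set of centers.

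With probability tending to one, the following three statements hold. Some center $i_0$ has $\rho=|x_{i_0}|\in[1,2]$. At least $K\gamma/4$ centers have $|x_i|<\gamma/2$. No ratio $|x_i|/|x_j|$ with $i,j\in T$ lies in $[\gamma_m,\gamma_1]$.

Add the centers $i\ne i_0$ with $|x_i|>\rho\gamma_1$ in decreasing order of magnitude. Each is outranked at most by $i_0$, so this is a path. Afterwards at least $m$ iterations remain, and all scores outside the group of $i_0$ are below $\rho\gamma_m$.

Suppose we have then added one vector from each of the first $p-1$ pairs of this group. The partner of the vector chosen from pair $q<p$ has score $\rho\gamma_q(1-\delta/2)<\rho\gamma_m$. Both vectors of pair $q\ge p$ have score $\rho\gamma_q$. Thus $a_p^+$ and $a_p^-$ outrank every other column except possibly $i_0$, and both are available because $L\ge3$. After $m$ steps we obtain $2^m$ different candidates. □

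**Remark 3** *The choice $\delta=\frac12K^{-1/2}$ satisfies Eq.(2) and gives $\log\mathcal N\ge cK^{1/3}$. So the exponent $1/3$ in Theorem 1 is optimal for $L\ge3$.*

The second example shows that Theorem 1 needs both the randomness of the signal and the scale $K^{-1/2}$ of the isometry constant.

**Theorem 3** *Let $d\ge1$, $L\ge2$, $0<\delta\le1/2$, and let $K$ be even. There are a support $T$ and a matrix with $K+L$ blocks and $\delta_{K+L}=\delta$ with the following properties. Some signal on $T$ gives $\mathcal N\ge2^{K/2}$. For a Gaussian signal on $T$, with probability at least $1-1/K$,*

$$\mathcal N\ge2^{\lfloor c_d\,\delta\sqrt{K/\log K}\rfloor},$$

*where $c_d>0$ depends only on $d$.*

*Proof:* Give each block orthonormal columns, and divide $T$ into pairs $\{i,i^*\}$ with $\Phi'[i]\Phi[i^*]=\delta I$. Let all other pairs of blocks be orthogonal. Put $v_i=\mathbf x[i]+\delta\mathbf x[i^*]$. The score of $i$ is $\|v_i\|$ until $i^*$ is selected, and $\|v_i-\delta v_{i^*}\|$ afterwards. Blocks outside $T$ have score zero.

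Call a pair a *switch* for an interval $I\subset[1,1+\delta/8]$ if $\|v_i\|,\|v_{i^*}\|\in I$ and $\langle v_i,v_{i^*}\rangle\ge3/4$. Selecting either member lowers the squared score of the other to at most

$$(1+\delta^2)(1+\delta/8)^2-3\delta/2<1.$$

Suppose $m$ disjoint intervals each have a switch. Forbid one member of each switch. Repeatedly add the highest-ranked allowed block until all $m$ partners have been added.

Each added block has score at least $1$, so a forbidden block that outranks it must have an unselected partner. Two forbidden blocks cannot both outrank it, since the one in the lower interval scores less than the partner of the other. Thus every step has rank at most two. The $2^m$ choices of forbidden blocks give different endpoints, so $\mathcal N\ge2^m$.

For the first assertion, choose $v_i=v_{i^*}$ with a different norm in $[1,1+\delta/8]$ for each pair. For a Gaussian signal, the vectors $(v_i,v_{i^*})$ of different pairs are independent, with covariance eigenvalues in $[1/4,9/4]$. A pair is therefore a switch for a given interval of length $\ell$ with probability at least $\alpha_d\ell^2$, for some $\alpha_d>0$. Take $\ell=C_d\sqrt{\log K/K}$ with $C_d$ large. Each of $\lfloor\delta/(8\ell)\rfloor\le K$ disjoint intervals then lacks a switch with probability at most $K^{-2}$. □

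**Remark 4** *Both examples can be made underdetermined by taking an orthogonal sum with a wide matrix whose constant $\delta_{K+L}$ is at most $\delta$. The added blocks have score zero along the paths above, so these paths are unaffected.*

## 6. Conclusion

Consider noiseless Gaussian signals, fixed $d$ and $L$, and polynomially many blocks. Under $\delta_{K+L}<\sqrt{L/(K+L)}$, merging reduces the $L^K$ paths of BMMP to quasi-polynomially many candidates with high probability whenever $d\ge2$. For scalar MMP with $L\ge3$, the worst matrices satisfying the same condition give $\exp(K^{1/3+o(1)})$ candidates. For every block length, an isometry constant $K^{-1/2+\varepsilon}$ already permits stretched-exponential growth.

The results are asymptotic, and the exponent $C$ in Theorem 1 is large. We do not know whether the bound for $d\ge2$ can be lowered to a polynomial, whose degree would be at least $L$ by Remark 1. The true growth rate for $d=1$ and $L=2$ also remains open.
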